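\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\DT}{D_T}
\newcommand{\ds}{d_{\mathfrak s}}

\title[Neural operators for stochastic heat equations]{A short proof of neural operator approximation for stochastic heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the theorem of Du, Feng, and Wang on the approximation of semilinear stochastic heat equations by ReLU branch--trunk networks, including all of its bounds on measurements, depth, and size. The network averages a finite table of solution values against two partitions of unity, both of which ReLU networks represent exactly. The table is computed from forcings of nearly minimal norm. This gives one deterministic error bound, valid for every forcing, and the theorem follows in every finite moment by integration. The proof needs no reconstruction of the inputs, no approximate multiplication, and no splitting of the expectation into a good event and a Gaussian tail.
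\end{abstract}
\maketitle

\section{Introduction}

A branch--trunk network \cite{chen1995,lu2021} approximates the solution operator of an equation from finitely many measurements of its data. For a stochastic partial differential equation, the data include a forcing that may have no point values and whose law has unbounded support. Du, Feng, and Wang \cite{dfw} proved a quantitative approximation theorem in this situation. Our purpose is to give a simpler proof of it.

The equation in question is
\begin{equation}\label{eq:she}
    \partial_tu-\Delta u=F(u)+\eta\quad\text{on }(0,T]\times\T^d,
    \qquad u(0)=u_0.
\end{equation}
Here $d\ge2$, the function $F:\R\to\R$ is globally Lipschitz, $u_0$ ranges over a bounded class $\cG_0$ of Lipschitz functions, and $\eta$ is a Gaussian distribution of parabolic regularity $\beta_0\in(-2,0)$. Let $\cS(u_0,\eta)$ be the mild solution. For $\varepsilon\in(0,1)$ and $p\in[1,\infty)$, Theorem~4.3 and Corollary~4.4 of \cite{dfw} provide a ReLU branch--trunk network $\Gamma$ of explicitly bounded size, which reads point values of $u_0$ and Fourier coefficients of $\eta$, such that
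\[
    \sup_{u_0\in\cG_0}
    \big(\E\|\cS(u_0,\eta)-\Gamma(u_0,\eta)\|_\infty^p\big)^{1/p}\le\varepsilon .
\]
The complete statement is Theorem~\ref{thm:main} below. We deduce it from a deterministic result, Theorem~\ref{thm:pathwise}: for each $h\in(0,1)$, one network satisfies
\begin{equation}\label{eq:intro-pathwise}
    \|\cS(u_0,\zeta)-\Gamma(u_0,\zeta)\|_\infty
    \le Ch\,(1+\|\zeta\|_{\cC^{\beta_0}})^2
    \qquad\text{for all }u_0\in\cG_0,\ \zeta\in\cC^{\beta_0}.
\end{equation}

The main simplification concerns the unbounded forcing. In \cite{dfw}, an input is reconstructed from each grid point of a box of measurement vectors. The bound on the corresponding solutions grows like a power of $1/\varepsilon$, and it must be balanced against a Gaussian tail by a choice of localization radius. We reconstruct nothing. For each grid point we select, among the actual inputs whose measurements lie nearby, one of nearly minimal size. Every table entry used at a given input then comes from an input at most twice as large. The table covers all inputs of size at most $1/h$, and for larger inputs the second factor $1+\|\zeta\|_{\cC^{\beta_0}}$ in \eqref{eq:intro-pathwise} pays for the missing entries.

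Two further changes shorten the argument. We replace tensor-product hat functions by simplicial ones, which are ReLU networks themselves. This removes the multiplication networks and their error budgets from both the branch and the trunk. We also solve the heat equation one dyadic block at a time on the space--time torus. This removes the second Besov exponent, the Besov spaces on cylinders, and the extension, trace, and embedding results for them. Apart from textbook analysis, the only result used without proof is that a Gaussian norm has finite moments.

The resulting bounds are slightly stronger than those of \cite{dfw}. The trunk networks have bounded size, the measurement and trunk counts contain no logarithms, and the number of forcing measurements attains the limiting exponent of \cite[Remark~3.7]{dfw}. As in \cite{dfw}, the bound on the branch size is exponential in the number of measurements. We do not revisit the Wiener chaos and Navier--Stokes results of that paper.

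\subsection{Related literature}

The closest work is \cite{dfw}, which contains the only earlier proof known to us. We keep its setting, its measurements, and its architecture, in which shared partition weights are combined with solution values. Its argument builds on \cite{liu2024,bayraktar2025}; a general error analysis of branch--trunk networks is given in \cite{lanthaler2022}. Our Schauder estimate is a standard Littlewood--Paley computation (compare \cite{bahouri2011}). The correction of the initial value and the contraction in an exponentially weighted norm are classical, and both appear in \cite[Section~2]{dfw}.

The hat function that we use is the nodal function of the Kuhn triangulation. Its exact ReLU representation is given by Yarotsky \cite[Section~4.2]{yarotsky2018}; see also \cite{he2020,hong2024}. Song, Fan, Chen, and Zhou \cite{song2023} applied it to nonlinear functionals on compact sets. We verify the partition property by rounding all coordinates with a common threshold, which is the familiar description of the Lov\'asz extension \cite{lovasz1983}.

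Applying a solution operator to an input of least norm among those compatible with the measurements is the principle of spline algorithms in optimal recovery \cite{wasilkowski1978}. Weighted supremum norms are used for neural approximation on noncompact input spaces in \cite{cuchiero2026}. Our contribution is to combine these known devices into the estimate \eqref{eq:intro-pathwise}, within the size bounds of \cite{dfw}.

Section~\ref{sec:setting} fixes the setting and proves the estimates for the equation. Section~\ref{sec:encoding} treats the measurements and the hat function. Section~\ref{sec:approximation} builds the network and proves the two theorems.

\section{Preliminaries}\label{sec:setting}

This section recalls the setting of \cite{dfw} and proves the two facts about \eqref{eq:she} that we need.

\subsection{Dyadic blocks and function spaces}

Let $\T^d=(\R/2\pi\Z)^d$, $\Lambda_T=(\R/T\Z)\times\T^d$, and $\DT=[0,T]\times\T^d$. Fix exponents
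\begin{equation}\label{eq:exponents}
    -2<\beta_0<0,\qquad \alpha:=\beta_0+2,\qquad 0<\gamma<\min\{1,\alpha\}.
\end{equation}
Solutions belong to $Y:=C(\DT)$, with the supremum norm. We put
\[
    \ds\big((t,x),(t',x')\big):=|t-t'|^{1/2}+d_{\T^d}(x,x'),
    \qquad
    [u]_\gamma:=\sup_{y\ne y'}\frac{|u(y)-u(y')|}{\ds(y,y')^\gamma}.
\]

The frequency $(n,k)\in\Z\times\Z^d$ refers to the function $e^{2\pi int/T+ik\cdot x}$ on $\Lambda_T$. Let $\varsigma$ be smooth and nonincreasing, with $\varsigma=1$ on $[0,1]$ and $\varsigma=0$ on $[4/3,\infty)$. On $\R\times\R^d$, set
\[
    \varrho(\omega,\kappa):=(\omega^2+|\kappa|^4)^{1/4},\qquad
    \chi_{-1}:=\varsigma(\varrho),\qquad
    \chi_j:=\varsigma(2^{-j-1}\varrho)-\varsigma(2^{-j}\varrho)\quad(j\ge0).
\]
The $\chi_j$ are smooth, even, and nonnegative, and their sum is one. For $j\ge0$, the function $\chi_j(\omega,\kappa)=\chi_0(4^{-j}\omega,2^{-j}\kappa)$ is supported in $\{2^j\le\varrho\le2^{j+3}/3\}$. Let $\Delta_j$ be the Fourier multiplier with symbol $\chi_j(n,k)$. The space $X:=\cC^{\beta_0}(\Lambda_T)$ consists of the real distributions with
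\[
    \|\zeta\|_X:=\sup_{j\ge-1}2^{j\beta_0}\|\Delta_j\zeta\|_\infty<\infty .
\]

If $\psi\in C_c^\infty(\R^{1+d})$ and $\Psi_j$ is the multiplier with symbol $\psi(4^{-j}n,2^{-j}k)$, then
\begin{equation}\label{eq:multiplier}
    \|\Psi_jf\|_\infty\le C_\psi\|f\|_\infty,\qquad j\ge0.
\end{equation}
Indeed, by Fourier inversion, $\Psi_jf(t,x)=\int g(s,z)f(t-4^{-j}s,x-2^{-j}z)\,ds\,dz$ for a Schwartz function $g$ that depends only on $\psi$. We regard $f\in Y$ as an element of $L^\infty(\Lambda_T)$. Since $\beta_0<0$, the bound \eqref{eq:multiplier} gives
\begin{equation}\label{eq:bounded}
    \|f\|_X\le C\|f\|_Y .
\end{equation}

\subsection{Assumptions on the data}

\begin{assumption}[Gaussian forcing]\label{ass:noise}
The forcing $\eta$ is a centered Gaussian Borel random variable in the closure $X_0$ of $C^\infty(\Lambda_T)$ in $X$.
\end{assumption}

\begin{assumption}[Initial data]\label{ass:initial}
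The class $\cG_0$ consists of all $L_0$-Lipschitz functions $u_0:\T^d\to[-M,M]$, where $M,L_0>0$ are fixed.
\end{assumption}

An \emph{input} is a pair $\xi=(u_0,\zeta)\in\cG_0\times X$, and its \emph{size} is
\[
    w(\xi):=1+\|\zeta\|_X .
\]
Constants $C$ may depend on $d,T,\beta_0,\gamma,\varsigma,F,M,L_0$. Assumption~\ref{ass:noise} is used only in Theorem~\ref{thm:main}, where constants may also depend on the law of $\eta$ and on the parameters fixed there.

\subsection{The Schauder estimate}

For a distribution $\zeta$ on $\Lambda_T$, let $K\zeta$ denote the function $v\in Y$, if there is one, such that $v(0)=0$ and $(\partial_t-\Delta)v=\zeta$ in distributions on $(0,T)\times\T^d$. It is unique, because each spatial Fourier coefficient of a difference of two solutions satisfies $g'=-|k|^2g$ and $g(0)=0$. For $f\in Y$, it is given by Duhamel's formula $Kf(t)=\int_0^te^{(t-s)\Delta}f(s)\,ds$.

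\begin{lemma}[Schauder estimate]\label{lem:schauder}
For $\zeta\in X$ and $j\ge-1$,
\begin{equation}\label{eq:block}
    \|K\Delta_j\zeta\|_Y+2^{-j\gamma}[K\Delta_j\zeta]_\gamma
    \le C4^{-j}\|\Delta_j\zeta\|_\infty
    \le C2^{-j\alpha}\|\zeta\|_X .
\end{equation}
Consequently $K\zeta=\sum_jK\Delta_j\zeta$ exists, and $\|K\zeta\|_Y+[K\zeta]_\gamma\le C\|\zeta\|_X$.
\end{lemma}

\begin{proof}
The second inequality in \eqref{eq:block} is the definition of the norm. For the first, put $f=\Delta_j\zeta$. If $j=-1$, then $f$ lies in a fixed finite-dimensional space, on which $K$ is linear with smooth values, and the bound follows.

Let $j\ge0$. The symbol $2\pi i\omega/T+|\kappa|^2$ of $\partial_t-\Delta$ vanishes only at the origin. Dividing the Fourier coefficients of $f$ by it gives a trigonometric polynomial $v$ with $(\partial_t-\Delta)v=f$, and so
\[
    Kf(t)=v(t)-e^{t\Delta}v(0).
\]
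Let $P$ be one of $\mathrm{Id}$, $\partial_{x_i}$, $\Delta$, $\partial_t$, and let $s=0,1,2,2$, respectively. The symbol $\mu$ of $f\mapsto Pv$ is smooth away from the origin and satisfies $\mu(4^j\omega,2^j\kappa)=2^{j(s-2)}\mu(\omega,\kappa)$. Applying \eqref{eq:multiplier} to a function $\psi$ that equals $\mu$ on the support of $\chi_0$, we obtain
\[
    \|Pv\|_\infty\le C2^{j(s-2)}\|f\|_\infty .
\]
The same bound holds for $PKf$, since $e^{t\Delta}$ contracts $L^\infty$, commutes with spatial derivatives, and satisfies $\partial_te^{t\Delta}v(0)=e^{t\Delta}\Delta v(0)$. The case $P=\mathrm{Id}$ bounds $\|Kf\|_Y$. With $\tau=2^j\ds(y,y')$, the cases $P=\mathrm{Id},\partial_{x_i},\partial_t$ give
\[
    |Kf(y)-Kf(y')|\le C4^{-j}\|f\|_\infty\min\{1,\tau+\tau^2\}
    \le C4^{-j}\|f\|_\infty\,\tau^\gamma .
\]
This proves \eqref{eq:block}. Since $0<\gamma<\alpha$, the series $\sum_jK\Delta_j\zeta$ converges in the norm $\|\cdot\|_Y+[\,\cdot\,]_\gamma$, with the stated bound. Its sum is $K\zeta$ because $\sum_j\Delta_j\zeta=\zeta$ in distributions.
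\end{proof}

\subsection{The solution map}

A mild solution with input $\xi=(u_0,\zeta)$ is a function $u\in Y$ satisfying
\begin{equation}\label{eq:mild}
    u=e^{t\Delta}u_0+K\zeta+KF(u).
\end{equation}

\begin{lemma}[Stability and regularity]\label{lem:solution}
Each input $\xi$ has a unique mild solution $\cS(\xi)$. For inputs $\xi=(u_0,\zeta)$ and $\xi'=(u_0',\zeta')$,
\begin{align}
    \|\cS(\xi)-\cS(\xi')\|_Y&\le C\big(\|u_0-u_0'\|_\infty+\|K(\zeta-\zeta')\|_Y\big),
    \label{eq:stability}\\
    \|\cS(\xi)\|_Y+[\cS(\xi)]_\gamma&\le Cw(\xi).
    \label{eq:regularity}
\end{align}
\end{lemma}

\begin{proof}
Let $L_F>0$ be a Lipschitz constant of $F$. By Duhamel's formula, $u\mapsto KF(u)$ is $\frac12$-Lipschitz for the equivalent norm $\|u\|_*:=\sup_te^{-2L_Ft}\|u(t)\|_\infty$ on $Y$. Hence $u=g+KF(u)$ has a unique solution for each $g\in Y$, and the solutions $u,u'$ for $g,g'$ satisfy
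\[
    \|u-u'\|_*\le2\|g-g'\|_*,\qquad \|u\|_*\le2\|g\|_*+2T|F(0)| .
\]
Taking $g=e^{t\Delta}u_0+K\zeta$ gives \eqref{eq:stability} and, by Lemma~\ref{lem:schauder}, $\|u\|_Y\le Cw(\xi)$.

Now \eqref{eq:bounded} shows that $\|\zeta+F(u)\|_X\le Cw(\xi)$, so $[K\zeta+KF(u)]_\gamma\le Cw(\xi)$ by Lemma~\ref{lem:schauder}. Finally, $e^{t\Delta}u_0(x)$ is the average of $u_0(x+\sqrt{2t}\,z)$ over a standard normal vector $z$. Since $|\sqrt t-\sqrt{t'}|\le|t-t'|^{1/2}$, this function is $C$-Lipschitz for $\ds$. As $\DT$ is bounded, $[e^{t\Delta}u_0]_\gamma\le C$.
\end{proof}

\section{Finite measurements and network architecture}\label{sec:encoding}

\subsection{The measurement map}

Let $(e_\lambda)$ be the orthonormal basis of $L^2(\Lambda_T)$ made of the constant, the sines, and the cosines. These functions are uniformly bounded, and $\Delta_je_\lambda=\chi_j(\lambda)e_\lambda$, where $\chi_j$ is evaluated at either of the two opposite frequencies of $e_\lambda$. As in \cite{dfw}, the forcing is measured by
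\[
    c_J(\zeta):=(\langle\zeta,e_\lambda\rangle)_{\lambda\in\Lambda_J},
    \qquad
    \Lambda_J:=\{\lambda:\chi_j(\lambda)\ne0\text{ for some }j\le J\}.
\]
The set $\Lambda_J$ lies between $\{\varrho\le2^{J+1}\}$ and $\{\varrho<2^{J+2}\}$, so
\begin{equation}\label{eq:rank}
    N_J:=|\Lambda_J|\asymp4^J2^{Jd}=2^{J(d+2)}.
\end{equation}

Given $h\in(0,1)$, let $J$ be the least integer with $2^{J\alpha}\ge1/h$. Let $\vec u_0$ list the values of $u_0$ on the uniform grid of $\T^d$ with $N_0:=\lceil1/h\rceil^d$ points. Then
\begin{equation}\label{eq:sensor-counts}
    N_0\le Ch^{-d},\qquad N_J\le Ch^{-(d+2)/\alpha}.
\end{equation}
Put $N:=N_0+N_J$, and rescale the measurements of $\xi=(u_0,\zeta)$ to
\[
    Z(\xi):=h^{-1}\big(\vec u_0,\,2^{Jd}c_J(\zeta)\big)\in\R^N .
\]

\begin{lemma}\label{lem:measurement}
For all inputs $\xi$ and $\xi'$,
\begin{align}
    |Z(\xi)-Z(\xi')|_\infty\le2
    &\quad\Longrightarrow\quad
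    \|\cS(\xi)-\cS(\xi')\|_Y\le Ch\big(w(\xi)+w(\xi')\big),
    \label{eq:close}\\
    w(\xi)\le1/h
    &\quad\Longrightarrow\quad
    |Z(\xi)|_\infty\le CN_J/h .
    \label{eq:range}
\end{align}
\end{lemma}

\begin{proof}
Under the hypothesis of \eqref{eq:close}, the Lipschitz functions $u_0,u_0'$ differ by at most $2h$ on the grid, so $\|u_0-u_0'\|_\infty\le Ch$. The difference $f=\zeta-\zeta'$ satisfies $|c_J(f)|_\infty\le2h2^{-Jd}$. For $j\le J$, the expansion $\Delta_jf=\sum_{\lambda\in\Lambda_j}\chi_j(\lambda)\langle f,e_\lambda\rangle e_\lambda$ and \eqref{eq:rank} therefore give $\|\Delta_jf\|_\infty\le C2^{j(d+2)}h2^{-Jd}$. By \eqref{eq:block},
\[
    \|Kf\|_Y\le C\sum_{j\le J}2^{(j-J)d}h+C\sum_{j>J}2^{-j\alpha}\|f\|_X
    \le Ch(1+\|f\|_X).
\]
Now \eqref{eq:close} follows from \eqref{eq:stability}.

If $\lambda\in\Lambda_J$, then $\chi_j(\lambda)=0$ for $j>J+1$. Since $\beta_0<0$,
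\begin{equation}\label{eq:coefficients}
    |c_J(\zeta)|_\infty\le C\sum_{j\le J+1}\|\Delta_j\zeta\|_\infty
    \le C2^{-J\beta_0}\|\zeta\|_X .
\end{equation}
When $w(\xi)\le1/h\le2^{J\alpha}$, the right-hand side is at most $C4^J$. Together with $|\vec u_0|_\infty\le M$ and \eqref{eq:rank}, this proves \eqref{eq:range}.
\end{proof}

\subsection{Branch--trunk networks}

A ReLU network is a composition of affine maps, with $\sigma(s)=\max\{s,0\}$ applied to every coordinate between consecutive maps. Its \emph{depth} is the number of affine maps, and its \emph{size} is the number of nonzero weights and biases. A branch--trunk network is a map
\begin{equation}\label{eq:architecture}
    \Gamma(u_0,\zeta)(y)=\sum_{\ell=1}^{N_1}a_\ell\big(\vec u_0,c_J(\zeta)\big)\,q_\ell(y),
    \qquad y\in\DT .
\end{equation}
The branch $(a_\ell)_\ell:\R^N\to\R^{N_1}$ is a single ReLU network, of depth $L_B$ and size $S_B$. Its last hidden layer will consist of $m$ partition weights, shared by all the $a_\ell$. Each trunk $q_\ell$ is a ReLU network on $\R^{1+d}$, of depth $L_{T,\ell}$ and size $S_{T,\ell}$. It is evaluated on $[0,T]\times[0,2\pi]^d$ and must take equal values at points that are identified in $\DT$.

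\subsection{An exact partition of unity}

In any dimension $n\ge1$, define the hat function
\[
    \varphi(z):=\sigma\Big(1-\max_i\sigma(z_i)-\max_i\sigma(-z_i)\Big),\qquad z\in\R^n .
\]
This is the spike function of \cite{yarotsky2018}. It is nonnegative, and $\varphi(z)>0$ implies $|z|_\infty<1$.

\begin{lemma}\label{lem:hat}
For all $z\in\R^n$, we have $\sum_{\nu\in\Z^n}\varphi(z-\nu)=1$. For every diagonal matrix $A$ and every $\nu\in\Z^n$, the value $\varphi(Az-\nu)$ is computed from $z$ by $2\lceil\log_2n\rceil+2$ hidden ReLU layers with at most $Cn$ nonzero parameters, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $\theta\in[0,1)$, round $z$ to the lattice point $(\lfloor z_i+\theta\rfloor)_i$. The result is $\nu$ exactly when
\[
    \max_i\sigma(\nu_i-z_i)\le\theta<1-\max_i\sigma(z_i-\nu_i).
\]
These intervals partition $[0,1)$, and their lengths are the numbers $\varphi(z-\nu)$.

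For the network, the first layer computes the $2n$ numbers $\sigma(\pm(Az-\nu)_i)$. For $s,s'\ge0$, we have $\max\{s,s'\}=\sigma(\sigma(s)+\sigma(s'-s))$ and $s=\sigma(\sigma(s))$. Thus two binary trees, with $\lceil\log_2n\rceil$ levels of two layers each and $O(n)$ nodes, compute the two maxima. One more unit computes $\varphi$.
\end{proof}

\section{Approximation results}\label{sec:approximation}

\subsection{The trunk network}

The trunks are hat functions on a parabolic grid, made periodic in space.

\begin{lemma}\label{lem:trunk}
For $h\in(0,1)$, there are $N_1\le Ch^{-(d+2)/\gamma}$ points $y_\ell\in\DT$ and trunks $q_\ell$ of depth and size at most $C$ such that, on $\DT$,
\[
    q_\ell\ge0,\qquad\sum_\ell q_\ell=1,\qquad
    q_\ell(y)>0\ \Longrightarrow\ \ds(y,y_\ell)^\gamma\le Ch .
\]
\end{lemma}

\begin{proof}
Let $b=\lceil h^{-1/\gamma}\rceil$ and $A(t,x)=(b^2t/T,\,bx/(2\pi))$. The points $A^{-1}\nu$ with $\nu\in\{0,\ldots,b^2\}\times\Z^d$ represent $N_1=(b^2+1)b^d$ distinct points $y_\ell$ of $\DT$. Let $q_\ell(y)$ be the sum of $\varphi(Ay-\nu)$ over all $\nu$ for which $A^{-1}\nu$ represents $y_\ell$. These functions are nonnegative and periodic in $x$. They sum to one by Lemma~\ref{lem:hat}, since the omitted translates of $\varphi$ vanish for $0\le t\le T$. If $q_\ell(y)>0$, then $\ds(y,y_\ell)\le(\sqrt T+2\pi\sqrt d)/b$. On $[0,T]\times[0,2\pi]^d$, only indices with spatial part in $\{0,\ldots,b\}^d$ contribute. There $q_\ell$ is a sum of at most $2^d$ networks from Lemma~\ref{lem:hat} with $n=d+1$.
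\end{proof}

\subsection{Pathwise approximation: the branch network}

The branch is made of hat functions in the variable $Z(\xi)$.

\begin{theorem}[Pathwise approximation]\label{thm:pathwise}
Let $F$ be globally Lipschitz, and assume \eqref{eq:exponents} and Assumption~\ref{ass:initial}. For every $h\in(0,1)$, there is a branch--trunk network \eqref{eq:architecture} such that
\begin{equation}\label{eq:pathwise}
    \|\cS(u_0,\zeta)-\Gamma(u_0,\zeta)\|_Y\le Ch\,(1+\|\zeta\|_X)^2
    \qquad\text{for all }u_0\in\cG_0,\ \zeta\in X .
\end{equation}
It satisfies
\begin{equation}\label{eq:sizes}
\begin{gathered}
    N_J\le Ch^{-(d+2)/\alpha},\qquad N_0\le Ch^{-d},\qquad
    N_1\le Ch^{-(d+2)/\gamma},\qquad m\le(CN_J/h)^N,\\
    L_{T,\ell}+S_{T,\ell}\le C,\qquad L_B\le C\log(eN),\qquad S_B\le CmN+mN_1 .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Construction.}
For $\nu\in\Z^N$, put $\rho_\nu(\xi):=\varphi(Z(\xi)-\nu)$, and let $U_\nu$ be the set of inputs with $\rho_\nu(\xi)>0$. Let $I$ be the set of $\nu$ for which $U_\nu$ contains an input of size at most $1/h$. By \eqref{eq:range}, each $\nu\in I$ satisfies $|\nu|_\infty\le1+CN_J/h$, so $m:=|I|\le(CN_J/h)^N$. Since $w\ge1$, we can choose for each $\nu\in I$ an input
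\begin{equation}\label{eq:representative}
    \xi_\nu\in U_\nu\quad\text{with}\quad w(\xi_\nu)\le2\inf_{U_\nu}w .
\end{equation}
With the points and trunks of Lemma~\ref{lem:trunk}, define
\[
    \Gamma(\xi)(y):=\sum_{\ell=1}^{N_1}
    \Big(\sum_{\nu\in I}\cS(\xi_\nu)(y_\ell)\,\rho_\nu(\xi)\Big)q_\ell(y).
\]
The vector $Z(\xi)$ is a diagonal rescaling of $(\vec u_0,c_J(\zeta))$. The branch therefore consists of $m$ parallel networks from Lemma~\ref{lem:hat} with $n=N$, followed by an $N_1\times m$ matrix. Together with \eqref{eq:sensor-counts} and Lemma~\ref{lem:trunk}, this gives \eqref{eq:sizes}.

\medskip
\noindent\textbf{Error estimate.}
Fix an input $\xi$ and a point $y\in\DT$, and write $u=\cS(\xi)$ and $w=w(\xi)$. Since the trunks sum to one,
\begin{equation}\label{eq:identity}
    u(y)-\Gamma(\xi)(y)
    =\sum_{\nu\in I}\sum_{\ell=1}^{N_1}\rho_\nu(\xi)q_\ell(y)\big(u(y)-\cS(\xi_\nu)(y_\ell)\big)
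     +\Big(1-\sum_{\nu\in I}\rho_\nu(\xi)\Big)u(y).
\end{equation}
Suppose that $\rho_\nu(\xi)q_\ell(y)>0$. Then $\xi$ and $\xi_\nu$ both belong to $U_\nu$. Hence $|Z(\xi)-Z(\xi_\nu)|_\infty<2$, and $w(\xi_\nu)\le2w$ by \eqref{eq:representative}. Lemma~\ref{lem:trunk}, \eqref{eq:regularity}, and \eqref{eq:close} give
\[
    |u(y)-\cS(\xi_\nu)(y_\ell)|\le|u(y)-u(y_\ell)|+\|u-\cS(\xi_\nu)\|_Y\le Chw .
\]
The weights in the double sum are nonnegative with total at most one, so that sum is bounded by $Chw$.

By Lemma~\ref{lem:hat}, the factor $1-\sum_{\nu\in I}\rho_\nu(\xi)$ lies in $[0,1]$. It vanishes when $hw\le1$, because then every $\nu$ with $\rho_\nu(\xi)>0$ belongs to $I$. It is therefore at most $hw$ in all cases. Since $|u(y)|\le Cw$, the last term of \eqref{eq:identity} is bounded by $Chw^2$. This proves \eqref{eq:pathwise}.
\end{proof}

\subsection{Operator approximation in stochastic moments}

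To state the theorem of \cite{dfw} in its original form, fix $\beta_1\in(-2,\beta_0)$ and put $\delta:=\beta_0-\beta_1$. Given $C_0\ge1$ and $\varepsilon\in(0,1)$, define
\begin{gather*}
    R:=C_0\sqrt{\log(e/\varepsilon)},\qquad
    R_J:=C_12^{-J\beta_0}R,\qquad
    L_J:=C_2N_J^{1/2},\qquad
    r:=\frac{\varepsilon}{48L_J},\\
    B_J:=C_3(1+N_JR_J),\qquad
    H_\varepsilon:=\log\frac{eNm(B_J+1)}{\varepsilon}.
\end{gather*}
In \cite{dfw}, the numbers $C_1,C_2,C_3$ are particular constants arising in the proof. We allow any fixed positive values. The case $p=1$ below is \cite[Theorem~4.3]{dfw}, and the general case is \cite[Corollary~4.4]{dfw}.

\begin{theorem}[Du--Feng--Wang]\label{thm:main}
Let $d\ge2$ and $p\in[1,\infty)$, let $F$ be globally Lipschitz, and assume \eqref{eq:exponents} and Assumptions~\ref{ass:noise} and~\ref{ass:initial}. There are constants $C_0,C\ge1$ such that, for every $\varepsilon\in(0,1)$, some branch--trunk network \eqref{eq:architecture} with $m$ shared partition weights satisfies
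\begin{equation}\label{eq:main}
    \sup_{u_0\in\cG_0}\big(\E\|\cS(u_0,\eta)-\Gamma(u_0,\eta)\|_Y^p\big)^{1/p}\le\varepsilon
\end{equation}
and
\begin{gather}
    N_J\le C\Big(\frac R\varepsilon\Big)^{(d+2)/\delta},\qquad
    N_0\le C\varepsilon^{-d},\qquad
    N_1\le C\Big(\frac{1+R}\varepsilon\Big)^{(d+2)/\gamma},
    \label{eq:main-counts}\\
    L_{T,\ell},\,S_{T,\ell}\le C\log(e/\varepsilon),\qquad
    L_B\le C\log(eN)H_\varepsilon,\qquad
    S_B\le C(mNH_\varepsilon+mN_1),
    \label{eq:main-sizes}\\
    S_B+\sum_{\ell=1}^{N_1}S_{T,\ell}\le C\big(mNH_\varepsilon+mN_1+N_1\log(e/\varepsilon)\big),
    \label{eq:main-total}\\
    m\le\Big(1+\frac{2(M\vee R_J)\sqrt N}{r}\Big)^N .
    \label{eq:main-m}
\end{gather}
\end{theorem}

\begin{proof}
Fernique's theorem \cite[Section~2.8]{bogachev1998} states that a centered Gaussian Borel random variable $\eta$ in a separable Banach space satisfies $\E e^{c\|\eta\|^2}<\infty$ for some $c>0$. The space $X_0$ is separable, because trigonometric polynomials are dense in it. Hence
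\[
    M_p:=\big(\E(1+\|\eta\|_X)^{2p}\big)^{1/p}\in[1,\infty).
\]
This is the only use of Gaussianity. Let $C_*\ge1$ be the constant in \eqref{eq:pathwise}, and apply Theorem~\ref{thm:pathwise} with $h=\varepsilon/(C_*M_p)$. The error is a continuous function of the forcing, by Lemma~\ref{lem:schauder}, \eqref{eq:stability}, and \eqref{eq:coefficients}, so it is measurable. Taking $L^p$ norms in \eqref{eq:pathwise} gives \eqref{eq:main}.

Since $\delta<\alpha$ and each of $R$, $H_\varepsilon$, and $\log(e/\varepsilon)$ is at least one, \eqref{eq:main-counts}--\eqref{eq:main-total} follow from \eqref{eq:sizes}. Finally, \eqref{eq:sizes} gives $m\le(C'N_J/\varepsilon)^N$, where $C'$ depends on neither $\varepsilon$ nor $C_0$. From $R_J\ge C_1C_0$ and $N\ge N_J$, we obtain
\[
    \frac{2(M\vee R_J)\sqrt N}{r}\ge96\,C_0C_1C_2\,\frac{N_J}{\varepsilon}.
\]
Thus \eqref{eq:main-m} holds with $C_0=\max\{1,C'/(96C_1C_2)\}$.
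\end{proof}

\end{document}
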